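\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newcommand{\bn}{\mathbf n}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\bd}{\mathbf d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Rs}{\mathcal R^{\star}}
\newcommand{\att}{^{\rm att}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{How Much of the Minimum Description Length Work\\ Can Attractive Forces Deliver?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical Szil\'ard engine with $N$ particles and $q$ partitions yields a net work $\Rs\simeq\frac{q-1}{2}\ln N$, in units of $k_{\rm B}T$, when it is prepared in the normalised maximum-likelihood state. Attractive forces have been suggested as a means of preparation. We ask how much of this work they can deliver. We consider identical particles whose interaction depends only on the partitions they occupy, and we call it attractive if its energy is concave in the occupation numbers, as in a ferromagnet. For fixed $q$ and $N\to\infty$, we prove that the best attractive pair potential gives $(\ln q-O(1))\ln N$, with $O(1)$ bounded uniformly in $q$. The reason is that a gas with more than $2\ln q$ critical modes collapses into a single partition. Attractive $k$-body forces give a vanishing fraction of $\Rs$ if $k\ll\sqrt q$, and nearly all of it if $k\gg\sqrt q$. For large $q$, the best pair potential of unrestricted sign gives between one quarter and one half of $\Rs$. Thus, with many partitions and forces of fixed order, a finite share of the optimal work requires repulsion.
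\end{abstract}

\section{Introduction and statement of the main results}

Szil\'ard's engine turns a measured density fluctuation into work~\cite{szilard,review}. With many particles and an ideal gas in equilibrium, its yield stays of order $k_{\rm B}T$ per partition~\cite{song}. Touzo, Marsili, Merhav and Rold\'an~\cite{touzo} showed that it pays to drive the gas out of equilibrium first. For $N$ particles, $q$ partitions and $k_{\rm B}T=1$, the net work of their cycle is at most the minimax redundancy of Minimum Description Length (MDL) theory,
\[
\Rs=\frac{q-1}{2}\ln N+O_q(1).
\]
Equality requires the normalised maximum-likelihood (NML) distribution, which is critical in a precise sense~\cite{cubero}. Since the NML favours clustered configurations, they proposed attractive potentials as a route to optimal work.

Interactions are known to help in other settings. They allow reversible feedback protocols~\cite{horowitz}, and attraction improves the two-compartment bosonic engine~\cite{bengtsson}. Engines based on symmetry breaking~\cite{parrondo} and on the giant fluctuations of active matter~\cite{chor} have also been studied, and the link between work and universal coding has been developed for individual sequences~\cite{merhav}. In statistical mechanics, critical and multicritical fluctuations are well understood for given mean-field models~\cite{ellis}. In particular, the mutual information of the critical Curie--Weiss model grows as $\frac14\ln N$~\cite{wilms}. To our knowledge, no earlier work optimises the net work over all interactions of a given order, or limits it below $\Rs$.

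In this paper we ask how much of $\Rs$ survives when the initial state has to be a Gibbs state of $k$-body forces. The particles are identical, and their energy depends only on the partitions they occupy. It is then a polynomial of degree at most $k$ in the occupation numbers. We call the interaction \emph{attractive} if this polynomial is concave, so that it opposes no density modulation. The couplings are otherwise arbitrary and may depend on $N$. We write $\cW_k$ for the supremum of the net average work over all $k$-body interactions, and $\cW_k\att$ for the supremum over attractive ones.

Our main result is that attractive pair forces replace the coefficient $(q-1)/2$ by $\ln q$. There are absolute constants $C$ and $q_0$ such that
\begin{align}
\cW_2\att&\le \ln q\,\ln N+Cq\ln\ln N &&\text{for all } q\ge2,\ N\ge3,\label{main_up}\\
\cW_2\att&\ge(\ln q-33)\ln N-O_q(1)&&\text{for all } q\ge q_0.\label{main_low}
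\end{align}
For $q=100$, for instance, the coefficient of $\ln N$ drops from $49.5$ to at most $4.61$. We have not optimised the constants, and $q_0$ is very large. A simpler potential gives $\frac14\lfloor\log_2q\rfloor\ln N-O_q(1)$ for every $q$.

We next find the order of attraction that is needed to approach $\Rs$. For all $q,k\ge2$ and integers $l\ge1$, with $C$ absolute,
\begin{align}
\cW_k\att&\le Ck^2\ln\Big(2+\frac q{k^2}\Big)\ln N+O_{q,k}(\ln\ln N),\label{k_up}\\
\cW_k\att&\ge\frac l{l+1}\,\Rs-O_{q,l}(1)\qquad\text{if }k\ge2l\lceil\sqrt q\,\rceil+1.\label{k_low}
\end{align}
With $N\to\infty$ taken first, $\cW_k\att/\Rs$ therefore tends to $0$ as $k/\sqrt q\to0$ and to $1$ as $k/\sqrt q\to\infty$.

Finally, for pair potentials of unrestricted sign,
\begin{equation}
\frac14\Big\lfloor\frac q2\Big\rfloor\ln N-O_q(1)\ \le\ \cW_2\ \le\ \frac q4\ln N+O_q(1).\label{pair}
\end{equation}
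The lower bound is achieved by a purely repulsive potential. The upper bound shows that, for $q\ge3$, no pair potential reaches $\Rs$ even to leading order. We do not determine the constant between these two bounds.

Section~\ref{sec:2} defines the model and proves Eq.~\eqref{main_up}. Section~\ref{sec:3} constructs the potentials and treats higher-order and repulsive forces. Section~\ref{sec:4} discusses consequences and limitations. Three technical estimates are proved in the appendices.

\section{Attractive pair forces in the $N$-particle Szil\'ard engine}\label{sec:2}

\subsection{Model and notation}

Particle $i$ lies in partition $s_i\in\{1,\dots,q\}$, and $\bn=(n_1,\dots,n_q)$ are the occupation numbers of the configuration $\bs=(s_1,\dots,s_N)$. Let $\Delta=\{\bx\in[0,\infty)^q:\sum_sx_s=N\}$ and $\cL=\Delta\cap\mathbb Z^q$. We write $H$ for Shannon entropy and $D$ for Kullback--Leibler divergence.

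In the cycle of Ref.~\cite{touzo}, the gas is brought reversibly to a state $P(\bs)$. Walls are then inserted, $\bn$ is measured, and the walls move until the pressures are equal. The net average work, including the cost of preparation, is
\begin{equation}
W=\Rs-D[P\|P^\star],\qquad P^\star(\bs)=e^{-\Rs}\prod_s(n_s/N)^{n_s},\label{touzo}
\end{equation}
where $\Rs$ is fixed by the normalisation of the NML distribution $P^\star$.

A sum of symmetric potentials over all groups of at most $k$ particles is a linear combination of the products $\prod_s\binom{n_s}{j_s}$ with $\sum_sj_s\le k$. These products span the polynomials of degree at most $k$. The available Gibbs states are therefore
\[
P(\bs)=e^{U(\bn)}/Z,\qquad \deg U\le k,
\]
where $-U$ is the energy and the sizes of the partitions are absorbed in its linear part. One switches the interaction on slowly, inserts the walls and switches it off. This costs exactly the reversible work assumed in Eq.~\eqref{touzo}.

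The interaction is attractive if $U$ is convex on $\Delta$. For a pair potential $V(s,s')$, this means
\[
\sum_{s,s'}V(s,s')\,d_sd_{s'}\le0\qquad\text{whenever }\sum_sd_s=0 .
\]
Examples are the contact potential $-\delta_{s,s'}$, the screened potential $-e^{-|s-s'|/\xi}$, and $|s-s'|^a$ for $0<a\le2$~\cite{schoenberg}.

\subsection{Work and the low-lying occupation numbers}

Define the weights and the free-energy landscape
\[
\mu(\bn)=N!\prod_s\frac{(n_s/N)^{n_s}}{n_s!},\qquad F(\bx)=-NH(\bx/N)-U(\bx),
\]
and write $\mu(B)=\sum_{\bn\in B}\mu(\bn)$. Then $P(\bn)=\mu(\bn)e^{-F(\bn)}/Z$, and Eq.~\eqref{touzo} becomes
\begin{equation}
W=\sum_{\bn}P(\bn)\ln\frac{\mu(\bn)}{P(\bn)}=\ln Z+\langle F\rangle.\label{work}
\end{equation}
The method of types gives $(N+1)^{-q}\le\mu(\bn)\le1$~\cite{cover}. Stirling's formula gives $\mu(\bn)\ge c_qN^{-(q-1)/2}$ with $c_q>0$. Hence, if $F\ge0$ on $\cL$ and $F=O(1)$ on a set $B\subset\cL$,
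\begin{equation}
W\ge\ln|B|-\frac{q-1}2\ln N-O(1).\label{count}
\end{equation}

For upper bounds, add a constant to $U$ so that $\min_\cL F=0$, and set
\[
L=3q\ln(N+1),\qquad A=\{\bn\in\cL:F(\bn)\le L\}.
\]
Since $Z\ge(N+1)^{-q}$ and $|\cL|\le(N+1)^q$, we have $P(A^c)\le(N+1)^{-q}$. The log-sum inequality, applied on $A$ and on $A^c$, gives
\begin{equation}
W\le P(A)\ln\frac{\mu(A)}{P(A)}+P(A^c)\ln\frac{\mu(A^c)}{P(A^c)}\le\max\{\ln\mu(A),0\}+2.\label{WA}
\end{equation}
A good engine thus needs a landscape whose global minimum is flat in many directions.

\subsection{A sum rule imposed by stability against collapse}\label{sec:sum}

Let $U$ be convex, of any degree. We first note that
\begin{equation}
F(\bx)\ge-q\qquad\text{for all }\bx\in\Delta.\label{cont}
\end{equation}
Indeed, let $\bn$ be multinomial with mean $\bx$. Jensen's inequality for $U$ gives
\[
0\le\mathbb EF(\bn)\le F(\bx)+N\,\mathbb ED[\bn/N\|\bx/N].
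\]
The last term is at most $q-1$, because $D$ is bounded by the $\chi^2$ divergence.

Fix $\bn\in A$ and put $p=\bn/N$. Let $E_\bn$ be the space of vectors $\bd$ with zero sum that vanish wherever $\bn$ does. We give it the Fisher norm $|\bd|_\bn^2=\sum_sd_s^2/n_s$. Let $J_\bn$ be the Hessian of $U$ at $\bn$, regarded as a quadratic form on this Euclidean space. Its eigenvalues are non-negative. An eigenvalue equal to one is a critical mode, along which attraction cancels the entropic stiffness.

For $p_s>0$, the displacement $\bd^s=N\mathbf e_s-\bn$ moves every particle into partition $s$. It satisfies $\sum_sp_s\bd^s=0$ and $(\bd^s,\bd)_\bn=Nd_s/n_s$, whence
\[
\sum_sp_s(\bd^s,\bd)_\bn^2=N|\bd|_\bn^2\qquad(\bd\in E_\bn).
\]
The average energy gained per particle in a partial collapse,
\[
G(t)=\frac1N\Big[\sum_sp_sU(\bn+t\bd^s)-U(\bn)\Big],\qquad0\le t\le1,
\]
therefore has $G(0)=G'(0)=0$ and $G''(0)=\tr J_\bn$. By convexity, Eq.~\eqref{cont} and $F(\bn)\le L$,
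\begin{equation}
0\le G(t)\le H(p)-\sum_sp_sH\big((1-t)p+t\mathbf e_s\big)+\frac{2L}N.\label{G}
\end{equation}
For pair forces $G(t)=\frac12t^2\tr J_\bn$. Setting $t=1$ gives the sum rule
\begin{equation}
\tr J_\bn\le2H(p)+\frac{4L}N\le2\ln q+\frac{4L}N.\label{sumrule}
\end{equation}
Each critical mode adds $1/2$ to the energy that a particle gains on collapse, while the entropy it loses is at most $\ln q$. For large $N$ there is room for only $2\ln q$ such modes. The same competition drives the first-order transition of the mean-field Potts model~\cite{wu}. The point of Eq.~\eqref{sumrule} is that it holds for every attractive pair potential and at every low-lying $\bn$.

\subsection{From the sum rule to the upper bound}\label{sec:up}

Let $N\ge3$ and $\eta=1/(4\ln N)$. Sort each occupation number into the bins $\{0\}$ and $[(1+\eta)^j,(1+\eta)^{j+1})$, $j\ge0$. This divides $\cL$ into at most $(2+8\ln^2N)^q$ \emph{cells}. Within a cell the spaces $E_\bn$ coincide, their squared norms agree up to a factor $1+\eta$, and $|n_s'-n_s|\le\eta n_s$ for any two points $\bn,\bn'$.

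Take $\bn,\bn'\in A$ in the same cell, and let $|\cdot|$ be the norm at any point of that cell. Put $\bd=\bn'-\bn$ and $u(t)=U(\bn+t\bd)$. By Eq.~\eqref{cont},
\[
4L\ge F(\bn)+F(\bn')-2F\Big(\frac{\bn+\bn'}2\Big)
=\int_0^1\min(t,1-t)\Big[\sum_s\frac{d_s^2}{n_s+td_s}-u''(t)\Big]dt .
\]
The weight has integral $1/4$, so
\begin{equation}
\max_{0\le t\le1}u''(t)\ge(1-\eta)|\bd|^2-16L.\label{mid}
\end{equation}
Low-lying states in a cell can thus be far apart only along directions of strong attraction. The following estimate, proved in Appendix~\ref{appA}, turns this into a count.

\begin{lemma}\label{cover}
Let $B$ be a subset of a cell and let $\bn^0\in B$. Let $J$ be a non-negative quadratic form on $E_{\bn^0}$ with $\tr J\le\tau$. Suppose that
\[
J(\bd)\ge(1-\epsilon)|\bd|_{\bn^0}^2-\Lambda
\]
for all differences $\bd$ of points of $B$, where $0<\epsilon\le\frac14$ and $\Lambda\ge0$. Then
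\[
\ln\mu(B)\le\frac\tau2(1+4\epsilon)\ln N+q\ln\Big(1+2\sqrt{\frac{4\tau+\Lambda}{\epsilon q}}\Big)+4q .
\]
\end{lemma}

For pair forces the Hessian is constant, so $u''(t)=J_{\bn^0}(\bd)$. Apply the lemma to the part of $A$ in each cell, with $\epsilon=\eta$, $\Lambda=16L$ and $\tau=2\ln q+4L/N$. The first term is $\ln q\ln N+O(q)$. The other terms, and the logarithm of the number of cells, are $O(q\ln\ln N)$. All implied constants are absolute. Together with Eq.~\eqref{WA}, this proves Eq.~\eqref{main_up}.

\section{Constructions and extensions to other forces}\label{sec:3}

In this section $q$, $k$ and $l$ are fixed and $N$ is large. Unless stated otherwise, constants may depend on the fixed parameters.

\subsection{A nearly optimal attractive pair potential}\label{sec:low}

Assign to each partition a vector $\phi(s)\in\mathbb R^M$ and a weight $p_s>0$, with $\sum_sp_s=1$. For $\beta>0$,
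\[
U(\bn)=\sum_sn_s\ln p_s+\frac\beta{2N}|\Phi|^2,\qquad\Phi=\sum_sn_s\phi(s),
\]
is an attractive pair interaction. Define
\[
\psi(\theta)=\ln\sum_sp_se^{\theta\cdot\phi(s)},\qquad g(\theta)=\frac{|\theta|^2}{2\beta}-\psi(\theta).
\]
The Hubbard--Stratonovich identity gives $Z=(N/2\pi\beta)^{M/2}\int e^{-Ng}\,d\theta$. The Gibbs inequality $ND[\bn/N\|p]\ge\theta\cdot\Phi-N\psi(\theta)$, taken at $\theta=\beta\Phi/N$, gives $F(\bn)\ge Ng(\beta\Phi/N)$. By Eq.~\eqref{work},
\begin{equation}
W\ge\ln Z+N\min g=\frac M2\ln\frac N{2\pi\beta}+\ln\int e^{-N(g-\min g)}\,d\theta.\label{HS}
\end{equation}

As a first example, take $M=\lfloor\log_2q\rfloor$ and $\beta=1$. Choose $\phi$ and $p$ so that $\phi(s)$ is uniformly distributed on $\{\pm1\}^M$. Then $g=\sum_j(\theta_j^2/2-\ln\cosh\theta_j)$ is non-negative and $O(|\theta|^4)$, so $W\ge\frac M4\ln N-O(1)$.

To match Eq.~\eqref{main_up} we need about $2\ln q$ modes, each worth nearly $\frac12\ln N$. Goldstone modes have this value. We therefore imitate an $O(M)$ ferromagnet with as few states as the sum rule allows, and hold it just below its critical temperature. There the anisotropy is negligible, as is familiar from clock models~\cite{oshikawa}. The following lemma, proved in Appendix~\ref{appB}, supplies the states.

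\begin{lemma}\label{design}
Let $q$ be sufficiently large, $M=\lfloor2\ln(q/4)\rfloor$ and $m=\lfloor M/30\rfloor$. There are points $\phi(1),\dots,\phi(q)$ on the sphere of radius $\sqrt M$ in $\mathbb R^M$, and probabilities $p_s>0$, such that:
\begin{enumerate}
\item[(i)] every polynomial of degree at most $m$ has the same mean under $p$ as under the uniform measure on the sphere;
\item[(ii)] $\psi(\theta)<|\theta|^2/2$ for all $\theta\ne0$.
\end{enumerate}
\end{lemma}

The spherical mean of $e^{\theta\cdot\phi}$ is a function of $y=|\theta|^2$, namely
\begin{equation}
\Psi(y)=\sum_{j\ge0}\pi_j\frac{(y/2)^j}{j!},\qquad\pi_j=\prod_{i=0}^{j-1}\frac M{M+2i}.\label{Psi}
\end{equation}
Its logarithm is $\alpha(y)=\frac y2-\frac{y^2}{4(M+2)}+O(y^3)$. By (i), $\psi(\theta)=\alpha(y)+O(y^{m/2})$ near the origin. We may assume $m>4$. Choose
\[
y_0=N^{-2/m},\qquad\frac1{2\beta}=\alpha'(y_0),\qquad g_0=y_0\alpha'(y_0)-\alpha(y_0).
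\]
Then $\beta\to1$, and $g_0\le0$ because $\alpha$ is concave near zero.

On a small fixed interval $0\le y\le\delta$, the function $y/(2\beta)-\alpha(y)-g_0$ lies between two fixed positive multiples of $(y-y_0)^2$. The error term obeys
\[
y^{m/2}\le2^{m/2}\big(N^{-1}+|y-y_0|^{m/2}\big).
\]
Since $m>4$, we can decrease $\delta$, independently of $N$, so that
\[
-C/N\le g(\theta)-g_0\le C(y-y_0)^2+C/N\qquad(y\le\delta).
\]
On $y\ge\delta$, the ratio $2\psi(\theta)/|\theta|^2$ has supremum less than one, because it is less than one by (ii) and tends to zero at infinity. So $g>0\ge g_0$ there for large $N$. Hence $\min g\ge g_0-C/N$.

It follows that $N(g-\min g)=O(1)$ on the shell $|y-y_0|\le N^{-1/2}$. As $N^{-1/2}=o(y_0)$, this shell has volume of order $y_0^{M/2-1}N^{-1/2}$. Equation~\eqref{HS} yields
\begin{equation}
W\ge\Big(\frac{M-1}2-\frac{M-2}m\Big)\ln N-O(1).\label{shell}
\end{equation}
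Here $(M-1)/2\ge\ln q-\ln4-1$, and $(M-2)/m\to30$ as $q\to\infty$. This proves Eq.~\eqref{main_low}.

\subsection{Attractive $k$-body forces: the upper bound}

The function $G$ of Section~\ref{sec:sum} is now a polynomial of degree at most $k$. We control its curvature with Markov's inequality: on $[0,1]$, a polynomial $R$ of degree $n$ satisfies $\max|R'|\le2n^2\max|R|$~\cite{borwein}. The same inequality underlies the square-root degree bounds for Boolean functions~\cite{nisan}.

The entropy difference in Eq.~\eqref{G} equals $\sum_sp_sD[(1-t)p+t\mathbf e_s\|p]$. In the $s$-th divergence only the $s$-th term can be positive, and it is at most
\[
(p_s+t)\ln(1+t/p_s)\le t+t\ln(1+t/p_s).
\]
By Jensen's inequality, $G(t)\le t+t\ln(1+qt)+2L/N$. Put $a=1+\ln(1+q/k^2)$ and use $1+qt\le(1+q/k^2)(1+k^2t)$. Once $2L/N\le k^{-2}$, we obtain
\[
0\le G(t)\le2ak^{-2}(1+k^2t)^2.
\]

Let $T_k$ be the Chebyshev polynomial and $\rho(t)=[1-T_k(1-2t)]/(2k^2t)$. This is a polynomial with $\rho(0)=1$. Writing $t=\sin^2\vartheta$ gives $\rho=\sin^2k\vartheta/(k^2\sin^2\vartheta)$, so $0\le\rho\le2/(1+k^2t)$. Thus $G\rho^2$ has degree at most $3k$ and is bounded by $8a/k^2$. Two applications of Markov's inequality give, for all $\bn\in A$,
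\begin{equation}
\tr J_\bn=(G\rho^2)''(0)\le\tau:=2592\,ak^2.\label{ktrace}
\end{equation}

The Hessian is no longer constant, so we must also control its variation. Take $\bn,\bn',\bd,u$ as in Eq.~\eqref{mid}. Since $|d_s|\le\eta n_s$, the points $\bn\pm\bd/\eta$ lie in $\Delta$. The polynomial $v(y)=u''(y/\eta)$ is therefore non-negative on $[-1,1]$. Using Eq.~\eqref{cont}, $F(\bn)\le L$ and $(1+z)\ln(1+z)\le z+z^2$, we find
\[
\int_{-1}^1(1-|y|)v(y)\,dy=\eta^2\big[u(1/\eta)+u(-1/\eta)-2u(0)\big]\le2|\bd|_\bn^2+4L\eta^2.
\]
All norms on polynomials of degree at most $k$ are equivalent, so $|v'|\le C(|\bd|^2+L)$ on $[-1,1]$. Hence $u''(t)\le J_\bn(\bd)+C\eta(|\bd|^2+L)$ for $0\le t\le1$, and Eq.~\eqref{mid} becomes
\[
J_\bn(\bd)\ge(1-C\eta)|\bd|^2-CL .
\]

By Eq.~\eqref{ktrace}, the forms $J_\bn$ with $\bn\in A$ are uniformly bounded. Split the part of $A$ in each cell into at most $(C/\eta)^{q^2}$ classes, within which these forms differ by at most $\eta$ in operator norm. Lemma~\ref{cover} applies to each class, with $J=J_{\bn^0}$ for any member $\bn^0$, $\epsilon=C'\eta$ and $\Lambda=C'L$. Summing over classes and cells, and using Eq.~\eqref{WA}, gives $W\le\frac\tau2\ln N+O(\ln\ln N)$. This is Eq.~\eqref{k_up}.

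\subsection{Attractive $k$-body forces: a construction}\label{sec:klow}

Let $j=\lceil\sqrt q\,\rceil$ and $c=q[1-\cos(\pi/2j)]$, so that $0<c\le\pi^2/8<2$. The polynomial
\[
Y(x)=T_j(1-cx)^{2l}
\]
satisfies $Y(0)=1$ and $0\le Y\le1$ on $[0,1]$. It has a zero of order $2l$ at $x=1/q$.

Let $R$ solve $R''(x)=(1-Y(x))/x$. It is a polynomial of degree $2lj+1$ and is convex on $[0,1]$. Fix its affine part so that $f(x)=x\ln x-R(x)$ and $f'$ vanish at $1/q$. Since $f''=Y/x$, we have $f\ge0$ and $f(x)=O((x-1/q)^{2l+2})$.

The attractive interaction $U=N\sum_sR(n_s/N)$ has $F=N\sum_sf(n_s/N)\ge0$. Moreover $F=O(1)$ whenever $|n_s-N/q|\le N^{1-1/(2l+2)}$ for all $s$. Equation~\eqref{count} gives
\[
W\ge(q-1)\Big(\frac12-\frac1{2l+2}\Big)\ln N-O(1),
\]
which is Eq.~\eqref{k_low}.

\subsection{Forces of unrestricted sign}

If attraction is not required, the construction of Section~\ref{sec:klow} works with $Y=(1-qx)^{2l}$. Forces of order $2l+1$ then give the fraction $l/(l+1)$ of $\Rs$ for every $q$. In particular, three-body forces give one half.

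For pair forces, group the partitions into $r=\lfloor q/2\rfloor$ couples. Let two particles repel when they occupy the two different members of a couple. Each couple is then a mean-field Widom--Rowlinson mixture~\cite{widom}, which we tune to its critical point. With $z_s=qn_s/N-1$, take
\[
U=-\frac Nq\sum_{j=1}^rz_{2j-1}z_{2j}-N\ln q .
\]
Writing $\varphi(z)=(1+z)\ln(1+z)-z\ge0$, we have
\[
F=\frac Nq\Big[\sum_s\varphi(z_s)+\sum_{j=1}^rz_{2j-1}z_{2j}\Big].
\]
The minimum of $\varphi(z)+\varphi(z')+zz'$ over $z'$ is $\varphi(z)+1-z-e^{-z}$. This function and its derivative vanish at $z=0$, and its second derivative is $(1+z)^{-1}-e^{-z}\ge0$. Hence $F\ge0$.

Near the origin,
\[
\varphi(z)+\varphi(z')+zz'=\tfrac12(z+z')^2-\tfrac16(z^3+z'^3)+O(z^4+z'^4).
\]
This is $O(1/N)$ when $z+z'=O(N^{-1/2})$ and $z-z'=O(N^{-1/4})$. For odd $q$, the unpaired variable then satisfies $z_q=O(N^{-1/2})$. So $F=O(1)$ on a set of order $N^{3r/4+(q-1-r)/2}$ lattice points, and Eq.~\eqref{count} gives the lower bound in Eq.~\eqref{pair}. Repulsion helps because it gives the Hessian of $U$ negative eigenvalues, which offset the critical modes in the trace.

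The upper bound in Eq.~\eqref{pair} has a different origin: a quadratic energy cannot cancel the third derivative of the entropy. It is proved in Appendix~\ref{appC}.

\section{Discussion}\label{sec:4}

\subsection{How many observables can attraction exploit?}

Ref.~\cite{touzo} also considers engines that measure only $M$ sufficient statistics $\Phi$ and adjust the conjugate parameters $\theta$. Their net work is
\[
W_\Phi=\big\langle\max_\theta\ln[P_{\rm eq}(\bs|\theta)/P(\bs)]\big\rangle,
\]
and its optimum grows as $\frac M2\ln N$. Restricting the parameters can only lower the maximal likelihood, so $W_\Phi\le W$. By Eq.~\eqref{main_up}, attractive pair forces deliver asymptotically at most a fraction $2\ln q/M$ of that optimum, whichever observables are chosen.

Conversely, in Section~\ref{sec:low} take $P_{\rm eq}(\bs|\theta)=e^{\theta\cdot\Phi-N\psi(\theta)}\prod_ip_{s_i}$. The choice $\theta=\beta\Phi/N$ gives $W_\Phi\ge\ln Z+N\min g$, so Eq.~\eqref{shell} holds for $W_\Phi$ too. That engine attains a fraction $1-O(1/M)$ of its own MDL bound. For large $q$, about $2\ln q$ well-chosen observables can therefore be exploited almost fully, and substantially more cannot.

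\subsection{The engine with two partitions}

For $q=2$, the first example of Section~\ref{sec:low} is the critical Curie--Weiss model. To leading order, no pair potential does better.

To see this, regard $F$ as a function of $n_1$, and consider the range $b\le n_1<2b$ with $b\ge1$ and $n_1\le N/2$. There $F''''\ge1/(4b^3)$ for every quadratic $U$. At five points of $A$ with spacings at least $\lambda$, the fourth divided difference of $F$ is at most $5L/\lambda^4$ and at least $\min F''''/24$. So $A$ has $O((Lb^3)^{1/4})$ points in this range, each of weight $\mu=O(b^{-1/2})$. Summing over dyadic $b$, and doing the same for $n_2$, gives $\mu(A)=O((LN)^{1/4})$. Both $\cW_2$ and $\cW_2\att$ thus equal $\frac14\ln N+O(\ln\ln N)$, which is half of $\Rs$.

\subsection{Scope and open questions}

Our upper bounds concern the cycle of Ref.~\cite{touzo} started from a Gibbs state. They do not cover couplings that depend on particle labels, forces that resolve positions inside a partition, or auxiliary degrees of freedom. Attraction is meant mode by mode. A potential that merely increases with distance, such as a square well, can oppose some density modulations, and is then covered only by Eq.~\eqref{pair}.

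Two quantitative questions remain open. One is the best coefficient for general pair forces, which we locate only within a factor of about two. The other is whether Eq.~\eqref{k_up} gives the correct order throughout the range $1\ll k\ll\sqrt q$.

\appendix

\section{Counting the low-lying states}\label{appA}

We prove Lemma~\ref{cover}, writing $|\cdot|$ for the norm at $\bn^0$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $J$ with eigenvalue above $1-2\epsilon$. Since $J\ge0$, its rank satisfies
\[
r\le\frac{\tau}{1-2\epsilon}\le\tau(1+4\epsilon),
\]
and also $r\le q$. We have $J(\bd)\le\tau|\Pi\bd|^2+(1-2\epsilon)|\bd|^2$. Differences of points of $B$ therefore obey
\[
\epsilon|\bd|^2\le\tau|\Pi\bd|^2+\Lambda.
\]

For $\bn\in B$ we have $|\bn-\bn^0|^2\le\eta^2\sum_sn_s^0\le N$. So $\Pi(B-\bn^0)$ can be covered by $(3\sqrt N)^r$ unit balls. This splits $B$ into as many pieces, each of diameter at most $R=\sqrt{(4\tau+\Lambda)/\epsilon}$. By comparing volumes, each piece is covered by at most $(1+2R/\sqrt q)^q$ balls of radius $\sqrt q$ centred at its own points.

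Let $\bn\in B$ lie in such a ball, with centre $\bn'$. Then $\mu(\bn)$ equals the multinomial probability of $\bn$ with parameters $\bn'/N$, multiplied by $\exp(ND[\bn/N\|\bn'/N])$. The exponent is at most $|\bn-\bn'|_{\bn'}^2\le2q$. The points of $B$ in one ball thus have total weight at most $e^{2q}$. Consequently
\[
\mu(B)\le(3\sqrt N)^r\,(1+2R/\sqrt q)^q\,e^{2q},
\]
and the lemma follows.

\section{A discrete sphere that does not collapse}\label{appB}

We prove Lemma~\ref{design}. Note that $4e^{M/2}\le q\le7e^{M/2}$. Draw the points $\phi(s)$ independently and uniformly on the sphere. Each event used below has probability tending to one as $M\to\infty$, so for large $M$ they can all be realised together. The weights are those of least-squares cubature~\cite{migliorati}. The separation of one dominant term from the rest follows the picture of the random energy model~\cite{derrida}.

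\paragraph{The weights.}
Let $\mathbf h=(h_1,\dots,h_K)$, with $h_1=1$, be an orthonormal basis of the polynomials of degree at most $m$ on the sphere. Then
\[
K\le\binom{M+m}m\le(31e)^{M/30}\le e^{0.15M}.
\]
Rotation invariance gives $|\mathbf h|^2=K$ at every point. The matrix $\Gamma=q^{-1}\sum_s\mathbf h(\phi(s))\mathbf h(\phi(s))^{\mathsf T}$ has mean $I$, and $\mathbb E\|\Gamma-I\|_{\rm F}^2\le K^2/q$ in Frobenius norm. Since $K^3/q\to0$, with high probability $\|\Gamma-I\|\le1/(4\sqrt K)$. Define
\[
p_s=\frac1q\,\mathbf h(\phi(s))^{\mathsf T}\Gamma^{-1}\mathbf e_1 .
\]
Then $\sum_sp_s\mathbf h(\phi(s))=\mathbf e_1$, which is (i) and includes $\sum_sp_s=1$. Also $|qp_s-1|\le\sqrt K\,\|\Gamma^{-1}-I\|\le\frac13$, so $0<p_s\le2/q$.

\paragraph{Small fields.}
Let $0<|\theta|\le\theta_0:=\sqrt M/200$. By (i) and $j!\ge(j/e)^j$,
\[
\big|e^{\psi(\theta)}-\Psi(|\theta|^2)\big|\le2\sum_{j>m}\Big(\frac{e\sqrt M|\theta|}j\Big)^j\le2\sum_{j>m}\Big(\frac{|\theta|}{2\theta_0}\Big)^j\le2^{1-m}|\theta|^4,
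\]
provided $m\ge3$ and $\theta_0\ge1$. In Eq.~\eqref{Psi} all $\pi_j\le1$, and the term $j=2$ gives
\[
e^{|\theta|^2/2}-\Psi(|\theta|^2)\ge\frac{|\theta|^4}{4(M+2)}.
\]
For large $M$ this exceeds $2^{1-m}|\theta|^4$, which proves (ii) in this range.

\paragraph{Large fields.}
Put $S(\theta)=\sum_se^{-|\theta-\phi(s)|^2/2}$. Since $p_s\le2/q$ and $|\phi(s)|^2=M$,
\[
e^{\psi(\theta)-|\theta|^2/2}\le\frac{2e^{M/2}}q\,S(\theta)\le\frac12S(\theta).
\]
It suffices to show that $S(\theta)<2$ for $|\theta|\ge\theta_0$. For $|\theta|\ge3\sqrt M$ we have $S\le qe^{-2M}<1$, so let $\theta_0\le|\theta|\le3\sqrt M$.

A spherical cap of angle $\vartheta\le\pi/2$ has measure at most $\sin^{M-1}\vartheta$. The probability that some two points lie within distance $\sqrt M/3$ is thus at most $q^23^{1-M}$, which tends to zero. Outside that event, at most one point lies within $\sqrt M/6$ of any $\theta$. With $\kappa=e^{-M/72}$, this gives
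\[
S\le1+\widetilde S,\qquad\widetilde S(\theta)=\sum_s\min\big\{\kappa,\,e^{-|\theta-\phi(s)|^2/2}\big\}.
\]

Now $\mathbb E\widetilde S\le\mathbb ES\le7e^{-|\theta|^2/2}\Psi(|\theta|^2)$. By Eq.~\eqref{Psi}, the right side equals $7\,\mathbb E\pi_X$, where $X$ is a Poisson variable of mean $|\theta|^2/2\ge M/80000$. The sequence $\pi_j$ is non-increasing, and $\pi_{\lceil cM\rceil}\to0$ for every fixed $c>0$. So $\mathbb E\pi_X\to0$ uniformly in $\theta$, and $\mathbb E\widetilde S\le1/8$ for large $M$.

The terms of $\widetilde S$ are independent and lie in $[0,\kappa]$. For each fixed $\theta$, Chernoff's bound gives
\[
\mathbb P\big(\widetilde S(\theta)\ge\tfrac12\big)\le\exp\Big[\frac1\kappa\Big(\frac{e-1}8-\frac12\Big)\Big]\le\exp\big(-\tfrac14e^{M/72}\big).
\]
The function $\widetilde S$ is $q$-Lipschitz, and the range of $\theta$ has a net of mesh $1/(4q)$ with $e^{O(M^2)}$ points. A union bound shows that, with high probability, $\widetilde S\le3/4$ throughout the range. Hence $S<2$, and (ii) follows.

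\section{The upper bound for arbitrary pair forces}\label{appC}

Let $U$ be any quadratic polynomial. Constants below depend only on $q$. We first show that, for real $\lambda\ne0$ and $\kappa=|\lambda|+|\lambda|^{-1}$,
\begin{equation}
\Big|\sum_{\bn\in\cL}\mu(\bn)e^{i\lambda F(\bn)}\Big|\le C(\kappa N)^{q/4}.\label{osc}
\end{equation}
We use Weyl differencing and van der Corput's test~\cite[Theorem~2.2]{graham}. The test states that, if a real $C^2$ function obeys $\sigma\le|f''|\le4\sigma$ on an interval of length at most $b$, with $b\ge1$, then the sum of $e^{if(n)}$ over the integers of that interval is $O(b\sigma^{1/2}+\sigma^{-1/2})$.

Write $\mu(\bn)=w(N)^{-1}\prod_sw(n_s)$, where $w(n)=n^ne^{-n}/n!$ is decreasing and of order $(n+1)^{-1/2}$. Divide $\cL$ into boxes $n_s\in I_s$. Each $I_s$ is either $[b_s,2b_s)$, with $b_s\in\{1,2,4,\dots\}$, or $\{0\}$, in which case we set $b_s=1$. Fix a non-empty box and label the partitions so that $b_q$ is largest. Then $b_q\ge N/(2q)$.

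Let $\Sigma$ be the sum of $\prod_sw(n_s)\,e^{i\lambda F(\bn)}$ over the box. Expand $|\Sigma|^2$ as a sum over pairs $\bn,\bn+\bd$ with $\sum_sd_s=0$. For fixed $\bd$, the difference $U(\bn+\bd)-U(\bn)$ is affine in $\bn$. Once the constraint $\sum_sn_s=N$ is written as a Fourier integral, the sum over $\bn$ factorises. For suitable real numbers $c_s(\bd)$,
\[
|\Sigma|^2\le\sum_{\bd}\int_0^1\prod_s\big|Q_s(d_s,\xi+c_s(\bd))\big|\,d\xi,
\]
where
\[
Q_s(d,\xi)=\sum_{n:\ n,\,n+d\in I_s}w(n)w(n+d)\,e^{i\lambda[(n+d)\ln(n+d)-n\ln n]+2\pi i\xi n}.
\]

We have $|Q_s(0,\xi)|\le C$, and $Q_s=0$ for $|d|\ge b_s$. For $0<|d|<b_s$, the second derivative of the phase has modulus $|\lambda d|/(n(n+d))$. The weights are monotone and $O(1/b_s)$. Van der Corput's test and partial summation give
\[
|Q_s(d,\xi)|\le C\big(|\lambda d|^{1/2}/b_s+|\lambda d|^{-1/2}\big).
\]
Consequently $\sum_d\sup_\xi|Q_s(d,\xi)|\le C(\kappa b_s)^{1/2}$. We use this for $s<q$.

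The value of $d_q$ is fixed by the other components, and Parseval's identity gives $\int_0^1|Q_q|\,d\xi\le Cb_q^{-1/2}$. Since $w(N)^{-2}\le Cb_q$, we obtain
\[
\frac{|\Sigma|}{w(N)}\le C\kappa^{q/4}\prod_sb_s^{1/4}.
\]
Summing over the dyadic boxes proves Eq.~\eqref{osc}.

To deduce a bound on the work, choose a smooth real function $\chi$ that equals $e^{-x/2}$ for $x\ge0$ and vanishes for $x\le-2$. By modifying it inside $(-2,-1)$, we can make its moments of orders $0,\dots,q$ vanish. Its Fourier transform then decays rapidly and is $O(|\lambda|^{q+1})$ at the origin, so it is integrable against $\kappa^{q/4}$. Fourier inversion and Eq.~\eqref{osc} give
\[
\Big|\sum_\bn\mu(\bn)\chi(F(\bn))\Big|\le CN^{q/4}.
\]
This holds for every value of the additive constant in $U$. Choose that constant so that $Z=N^{q/4}$. For all real $x$ we have $e^{-x/2}\le\chi(x)+Ce^{-x}$, and therefore
\[
\big\langle e^{F/2}\big\rangle=\frac1Z\sum_\bn\mu(\bn)e^{-F(\bn)/2}\le C .
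\]
Jensen's inequality gives $\langle F\rangle\le2\ln C$. By Eq.~\eqref{work}, $W\le\frac q4\ln N+O_q(1)$, which completes the proof of Eq.~\eqref{pair}.

\begin{thebibliography}{99}
\bibitem{szilard} L. Szil\'ard, \"Uber die Entropieverminderung in einem thermodynamischen System bei Eingriffen intelligenter Wesen, \emph{Z. Phys.} 53, 840 (1929).
\bibitem{review} J. M. R. Parrondo, J. M. Horowitz and T. Sagawa, Thermodynamics of information, \emph{Nat. Phys.} 11, 131 (2015).
\bibitem{song} J. Song, S. Still, R. D\'iaz Hern\'andez Rojas, I. P\'erez Castillo and M. Marsili, Optimal work extraction and mutual information in a generalized Szil\'ard engine, \emph{Phys. Rev. E} 103, 052121 (2021).
\bibitem{touzo} L. Touzo, M. Marsili, N. Merhav and \'E. Rold\'an, Optimal work extraction and the minimum description length principle, arXiv:2006.04544 (2020).
\bibitem{cubero} R. J. Cubero, M. Marsili and Y. Roudi, Minimum description length codes are critical, \emph{Entropy} 20, 755 (2018).
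\bibitem{horowitz} J. M. Horowitz and J. M. R. Parrondo, Designing optimal discrete-feedback thermodynamic engines, \emph{New J. Phys.} 13, 123019 (2011).
\bibitem{bengtsson} J. Bengtsson \emph{et al.}, Quantum Szilard engine with attractively interacting bosons, \emph{Phys. Rev. Lett.} 120, 100601 (2018).
\bibitem{parrondo} J. M. R. Parrondo, The Szilard engine revisited: entropy, macroscopic randomness, and symmetry breaking phase transitions, \emph{Chaos} 11, 725 (2001).
\bibitem{chor} O. Chor, A. Sohachi, R. Goerlich, E. Rosen, S. Rahav and Y. Roichman, A many-body Szil\'ard engine with giant number fluctuations, arXiv:2211.10961 (2022).
\bibitem{merhav} N. Merhav, Universal work extraction from individual sequences by finite-state information engines, arXiv:2611.33984 (2026).
\bibitem{ellis} R. S. Ellis and C. M. Newman, Limit theorems for sums of dependent random variables occurring in statistical mechanics, \emph{Z. Wahrsch. Verw. Gebiete} 44, 117 (1978).
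\bibitem{wilms} J. Wilms, J. Vidal, F. Verstraete and S. Dusuel, Finite-temperature mutual information in a simple phase transition, arXiv:1111.5225 (2011).
\bibitem{schoenberg} I. J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44, 522 (1938).
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley (2006), Section 11.1.
\bibitem{wu} F. Y. Wu, The Potts model, \emph{Rev. Mod. Phys.} 54, 235 (1982).
\bibitem{oshikawa} M. Oshikawa, Ordered phase and scaling in $Z_n$ models and the three-state antiferromagnetic Potts model in three dimensions, \emph{Phys. Rev. B} 61, 3430 (2000).
\bibitem{borwein} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer (1995).
\bibitem{nisan} N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, \emph{Comput. Complexity} 4, 301 (1994).
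\bibitem{widom} B. Widom and J. S. Rowlinson, New model for the study of liquid--vapor phase transitions, \emph{J. Chem. Phys.} 52, 1670 (1970).
\bibitem{migliorati} G. Migliorati and F. Nobile, Stable high-order randomized cubature formulae in arbitrary dimension, \emph{J. Approx. Theory} 275, 105706 (2022).
\bibitem{derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} 24, 2613 (1981).
\bibitem{graham} S. W. Graham and G. Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge University Press (1991).
\end{thebibliography}

\end{document}
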